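# Prediction with Incorrect Linear Models: Minimax Theory and the Doubled Penalty of Sequentially Normalized Least Squares

Claude

*Autonomous unpublished manuscript*

Running headline: SNLS: Minimax Theory

**Abstract**

The log-determinant penalty of sequentially normalized least squares is twice the Bayesian one. We show that, in high dimension, this factor is the worst-case price of predicting with an incorrect linear model. The setting is one-step prediction under logarithmic loss from $n$ independent, identically distributed observations with $k$ covariates. The covariate law must give the one-step penalty a finite mean. The response need only have a finite residual variance and a bounded conditional density. (i) When the variance of the working model is fixed, we determine the minimax excess risk exactly, as the value of a convex programme. (ii) For $n\ge 2k$, an unknown variance raises this risk by at most a factor $1+o(1)$ and a term $(1+o(1))/n$, uniformly over covariate laws. (iii) As $k\to\infty$ with $n\ge2k$, the ratio of the minimax risk to its value under a correct model has supremum over covariate laws tending to two, and infimum tending to one.

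**Keywords:** linear regression, logarithmic loss, minimax risk, minimum description length principle, misspecification.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_N,y_N)$, with $N=n+1$, be independent draws from a law $P$. The $x_i\in\mathbb R^k$ are row vectors whose law $\mu$ we call the *design*, and $X$ is the matrix with these $N$ rows. A *predictor* is a density $q=q(y_N\mid y_{1:n},X)$, and its loss is $-\log q$. The working model is

$$y_i=x_i\beta+\sigma\varepsilon_i,\qquad \varepsilon_i\mid x_i\sim\mathcal N(0,1).\tag{1}$$

We do not assume that (1) holds. In subset selection most candidate models omit relevant covariates, which can make the mean nonlinear and the errors heteroskedastic. We therefore let $P$ range over the class $\mathcal P$ of all laws with design $\mu$ such that

$$\sigma^2(P)=\inf_\beta E(y_1-x_1\beta)^2<\infty$$

and $y_1$ has a bounded conditional density given $x_1$. The bound may depend on $P$ and enters none of the results. It ensures that every expected loss is well defined in $(-\infty,\infty]$.

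We compare $q$ with the best member of (1), either with $\sigma=1$ or with $\sigma$ free. The two excess risks are

$$\mathcal E_1(q,P)=E[-\log q]-\tfrac12\log 2\pi-\tfrac12\sigma^2(P),\qquad \mathcal E(q,P)=E[-\log q]-\tfrac12\log\{2\pi e\,\sigma^2(P)\},$$

and their minimax values are

$$M_n=\inf_q\sup_{P\in\mathcal P}\mathcal E_1(q,P),\qquad R_n=\inf_q\sup_{P\in\mathcal P}\mathcal E(q,P).$$

The predictor may depend on $\mu$. We write $M_n^0$ and $R_n^0$ for the corresponding values when $P$ is required to satisfy (1), with $\sigma=1$ in the first case.

Sequentially normalized least squares (SNLS) was introduced by Rissanen *et al.* (2010). Määttä *et al.* (2016) pointed out that its log-determinant term is double the one in the Bayesian marginal likelihood. They proved that, under a correct model of fixed dimension, a smaller variance estimate cancels the surplus. In their expansion for incorrect models, the coefficient of $\frac12\log n$ is $2k+1$ minus a nonnegative quantity. It thus stays bounded above however wrong the model is, unlike the coefficient for predictive least squares (PLS; Wei, 1992). This suggests that the doubling protects against an incorrect model, and raises the question whether any predictor can obtain the same protection more cheaply.

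The closest earlier result is due to Mourtada & Gaïffas (2022), who addressed a problem of Grünwald & Kotłowski (2011). For linear regression with fixed variance, their sample minmax predictor coincides with SNLS and with the predictor of Bibas *et al.* (2019). They proved that its excess risk never exceeds $2M_n^0$, so that

$$M_n^0\le M_n\le 2M_n^0 .$$

They also showed that misspecification costs nothing in the normal location model. Feder & Polyanskiy (2021) reached a similar conclusion for cumulative loss. Vituri & Feder (2026) express minimax regrets for general classes as optimization problems over priors on all admissible data laws. To our knowledge, these works leave open the value of $M_n$, the necessity of the factor two, and the case of regression with unknown variance.

We prove three results, all under the integrability condition (2) on the design.

(i) $M_n$ equals the value of an explicit convex programme. It is attained by a normal predictor whose mean is linear in the responses, and Gaussian process priors are least favourable (Section 3).

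(ii) If $n\ge2k$, then $M_n\le R_n\le(1+o(1))(M_n+1/n)$, uniformly over designs (Section 4).

(iii) As $k\to\infty$ with $n\ge 2k$, the suprema of $M_n/M_n^0$ and $R_n/R_n^0$ over designs tend to two, and the infima tend to one (Section 5).

Thus no predictor, even one that knows the design, can improve the factor two uniformly. The lemmas are proved in the Appendix.

## 2 Sequentially Normalized Least Squares

Let $J_t=\sum_{i\le t}x_i^{\mathrm T}x_i$. Let $\hat\beta_t$ and $\mathrm{RSS}_t$ be the least squares estimate and the residual sum of squares for the first $t$ observations. Put $y=y_{1:N}$ and

$$c_N=x_NJ_n^{-1}x_N^{\mathrm T},\quad d_N=x_NJ_N^{-1}x_N^{\mathrm T},\quad e_N=y_N-x_N\hat\beta_n,\quad Q=I-XJ_N^{-1}X^{\mathrm T}.$$

The usual updating formulas give

$$Q_{NN}=1-d_N=\frac1{1+c_N}=\frac{|J_n|}{|J_N|},\qquad (Qy)_N=(1-d_N)e_N,\qquad \mathrm{RSS}_N=\mathrm{RSS}_n+(1-d_N)e_N^2 .$$

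Throughout, the design is assumed to satisfy

$$|J_n|>0\ \text{ a.s.},\qquad D_n:=E\log\frac{|J_N|}{|J_n|}<\infty.\tag{2}$$

Since $Ed_N=k/N$, Jensen's inequality gives

$$D_n\ge-\log(1-k/N)\ge k/N.\tag{3}$$

Let $q^{(\lambda)}$ be the normal density with mean $x_N\hat\beta_n$ and variance $(1+c_N)^\lambda$. With $\sigma=1$, the PLS predictor is $q^{(0)}$, the Bayesian predictor under a flat prior is $q^{(1)}$, and the SNLS predictor is $q^{(2)}$. Below, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Safe Weights

Let $\mathcal K$ be the convex cone of matrix-valued functions of $X$ of the form

$$K_{ij}=s^2(x_i)\mathbf 1\{i=j\}+\sum_{l=1}^{m}f_l(x_i)f_l(x_j),\qquad 1\le i,j\le N,\tag{4}$$

where $m\ge0$ is arbitrary, $s,f_1,\dots,f_m\in L^2(\mu)$, and $\inf s>0$. Put $t(K)=EK_{11}$. The two parts of (4) represent heteroskedasticity and a nonlinear mean.

Let $\mathcal H$ be the set of square integrable functions $a=a(X)\in\mathbb R^N$ with $X^{\mathrm T}a=0$ and $a_N\ge0$ a.s. Put $H(a)=E[-\log a_N]$. If $H(a)<\infty$, then

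$$q_a=a_N\,\varphi(a^{\mathrm T}y)$$

is a predictor, where $\varphi$ is the standard normal density. We call $a\in\mathcal H$ *safe* if

$$E[a^{\mathrm T}Ka]\le t(K)\quad\text{for all }K\in\mathcal K .$$

Taking $K=I$ shows that a safe $a$ has $E\|a\|^2\le1$, and hence $H(a)\ge0$.

**Proposition 1.** *If $a$ is safe and $H(a)<\infty$, then every $P\in\mathcal P$ satisfies*

$$E(a^{\mathrm T}y)^2\le\sigma^2(P)\qquad\text{and}\qquad\mathcal E_1(q_a,P)\le H(a).$$

*The last column of $Q$ is safe. For this choice, $q_a=q^{(2)}$ and $H(a)=D_n$.*

*Proof.* Take any $\beta$ for which $\varepsilon=y-X\beta$ is square integrable. Then $a^{\mathrm T}y=a^{\mathrm T}\varepsilon$. The matrix $E[\varepsilon\varepsilon^{\mathrm T}\mid X]$ has the form (4), with $f_1$ and $s^2$ the conditional mean and variance, except that $\inf s$ may be zero. Adding $\delta I$ and letting $\delta\downarrow0$ gives $E(a^{\mathrm T}y)^2\le E\varepsilon_1^2$. Now take the infimum over $\beta$ and use

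$$\mathcal E_1(q_a,P)=H(a)+\tfrac12\{E(a^{\mathrm T}y)^2-\sigma^2(P)\}.\tag{5}$$

For the last column of $Q$, exchangeability gives $E(QKQ)_{NN}=N^{-1}E\operatorname{tr}(QKQ)\le t(K)$. □

The bound $D_n$ for $q^{(2)}$ is that of Mourtada & Gaïffas (2022). Forster & Warmuth (2002) use the same exchangeability argument.

### 2.2 SNLS and Bayesian Prediction

For $K\in\mathcal K$, define

$$v_K(X)=\min\{a^{\mathrm T}Ka:\ a\in\mathbb R^N,\ X^{\mathrm T}a=0,\ a_N=1\}.$$

This is the error variance of the best linear unbiased predictor of $y_N$ when the errors have covariance $K$. In particular, $v_I=1+c_N$.

**Lemma 1.** *For every $K\in\mathcal K$ and every predictor $q$,*

$$\sup_{P\in\mathcal P}\mathcal E_1(q,P)\ge\Psi(K):=\tfrac12E\log v_K+\tfrac12-\tfrac12t(K).$$

*This remains true if the observations carry labels $r_i$, with the pairs $(x_i,r_i)$ independent and identically distributed, and $s$ depends on the label. If $m=0$, the supremum may be restricted to laws with a linear regression function. If $K=I$, it may be restricted to (1) with $\sigma=1$.*

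**Proposition 2.** *We have $M_n^0=D_n/2$. If $n>k+2$, then*

$$\frac{D_n}2\le R_n^0\le\frac{D_n}2+\frac1{n-k-2}.$$

*Proof.* Both lower bounds follow from Lemma 1 with $K=I$. Under (1) with $\sigma=1$, the predictor $q^{(1)}$ has excess risk $D_n/2$.

For unknown $\sigma$, put $j=n-k$ and multiply the variance of $q^{(1)}$ by $\mathrm{RSS}_n/(j-2)$. Given $X$, the variable $\mathrm{RSS}_n/\sigma^2$ is $\chi^2_j$ and independent of $e_N$. Since $E(1/\chi^2_j)=1/(j-2)$, the excess risk is $D_n/2+\frac12E\log\{\chi^2_j/(j-2)\}$. By Jensen's inequality, the last term is at most $1/(j-2)$. □

The identity $M_n^0=D_n/2$ is also in Mourtada & Gaïffas (2022).

## 3 The Exact Minimax Risk

The infimum defining $M_n$ allows predictors that learn the shape of the errors, their variance function and the curvature of the mean. The next theorem shows that none of this reduces the worst-case risk.

**Theorem 1.** *For every $k$, $n$ and design satisfying (2),*

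$$M_n=\min_{a\ \mathrm{safe}}H(a)=\frac12\sup_{K\in\mathcal K,\ t(K)=1}E\log v_K .\tag{6}$$

*If $a$ attains the minimum, then $q_a$ is minimax.*

*Proof.* Let $\Psi^*=\sup_{\mathcal K}\Psi$. Since $v_K$ is homogeneous in $K$ and $\log t\le t-1$, we have $\Psi(K/t(K))\ge\Psi(K)$. Hence $\Psi^*$ is the right-hand side of (6). By Lemma 1 and Proposition 1,

$$\Psi^*\le M_n\le\inf_{a\ \mathrm{safe}}H(a)\le D_n<\infty .$$

It remains to find a safe $a$ with $H(a)\le\Psi^*$.

We use the minimax theorem of Fan (1953, Theorem 2). Let a real function be convex and lower semicontinuous in its first argument, which ranges over a compact convex set, and concave in its second, which ranges over a convex set. Then $\min\sup=\sup\min$.

Fix $\delta>0$. The set $\mathcal H_\delta=\{a\in\mathcal H:\|a\|^2\le1/\delta\text{ a.s.}\}$ is convex, closed and bounded in $L^2$, and so weakly compact. For $a\in\mathcal H_\delta$ and $K\in\delta I+\mathcal K$, put

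$$\Phi(a,K)=H_\delta(a)+\tfrac12E[a^{\mathrm T}Ka]-\tfrac12t(K),\qquad H_\delta(a)=E[-\log(a_N+\delta)].$$

This function is finite and affine in $K$. In $a$ it is convex and strongly continuous, hence weakly lower semicontinuous.

Given $K\in\delta I+\mathcal K$, divide the minimizer defining $v_K$ by $\sqrt{v_K}$. The resulting $a$ has $a^{\mathrm T}Ka=1$, so it lies in $\mathcal H_\delta$. It also has $a_N=v_K^{-1/2}$, so $\Phi(a,K)\le\Psi(K)\le\Psi^*$. Fan's theorem therefore provides a single $a^\delta\in\mathcal H_\delta$ such that

$$\Phi(a^\delta,\delta I+uK)\le\Psi^*\qquad\text{for all }K\in\mathcal K,\ u>0 .$$

Letting $u\to\infty$ shows that $a^\delta$ is safe. Letting $u\to0$ shows that $H_\delta(a^\delta)\le\Psi^*+\delta/2$.

The sets $\{a\text{ safe}:H_\delta(a)\le\Psi^*+\delta/2\}$ are thus nonempty. They are convex and bounded, and closed by Fatou's lemma, so they are weakly compact. They decrease as $\delta\downarrow0$, and hence have a common point $a$. Monotone convergence gives $H(a)\le\Psi^*$. □

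The previously known bounds $D_n/2\le M_n\le D_n$ correspond to one feasible point on each side of (6): the covariance $K=I$ and the SNLS weights.

## 4 Unknown Variance

With unknown variance, the original SNLS predictor is a Student density, and its tails are too light for a guarantee over all of $\mathcal P$. To see this, let $x_i\equiv1$ and $n\ge2$. With one start-up observation, SNLS has $n-1$ degrees of freedom and a squared scale $\hat s^2$ lying between two constant multiples of $\mathrm{RSS}_n$. Up to constants depending on $n$, its loss is at least $\log\hat s$ and also at least $\log(e_N^2/\hat s)$.

Let the responses follow $\frac14\mathcal N(0,h^2)+\frac34\mathcal N(0,1)$, and let $h\to0$. If some training response comes from the wide component, the conditional expected loss stays bounded below. Otherwise it is at least $\log h-O(1)$ when $y_N$ comes from the narrow component, and at least $\log(1/h)-O(1)$ when it does not. The excess risk is therefore at least $\frac12\,4^{-n}\log(1/h)-O(1)$, which is unbounded.

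A change in the far tails repairs this, and the repair works for any safe $a$ with $H(a)<\infty$. Let $z_i$ be the value of $a^{\mathrm T}y$ after the observations have been rotated cyclically so that the $i$th comes last. Then $z=Ay$, where $A$ depends only on $X$, has last row $a^{\mathrm T}$, and satisfies $AX=0$. Regard

$$S=\|z\|^2+N^{-2}\mathrm{RSS}_N$$

as a quadratic function of $y_N$. Denote its leading coefficient by $\alpha^2$ and its minimum by $S_{\min}$. Then $\alpha^2\ge a_N^2$ and, when $n>k$, $S_{\min}\ge N^{-2}\mathrm{RSS}_n>0$ a.s. Write $\log^+u=\log\max(u,1)$, and put

$$V=S/N,\qquad L=\log(S/S_{\min}),\qquad b=300\log N,\qquad\omega=2\log^+(L/b).$$

Define the predictor

$$\tilde q_a=\frac1Z\,(2\pi V)^{-1/2}\exp\Big(-\frac{z_N^2}{2V}-\omega\Big),\tag{7}$$

where $Z$ normalizes over $y_N$. It is equivariant under $y\mapsto\kappa y+X\beta$ for $\kappa\ne0$.

For the SNLS weights we have $A=Q$, and (7) is explicit and does not depend on $\mu$:

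$$z_N=(1-d_N)e_N,\qquad S=(1+N^{-2})\mathrm{RSS}_N,\qquad L=\log(\mathrm{RSS}_N/\mathrm{RSS}_n).$$

The term $\omega$ then vanishes unless the new observation multiplies the residual sum of squares by more than $N^{300}$.

Write $\eta_n=C\log\log N/\log N$.

**Theorem 2.** *Assume (2) and $n\ge2k$. For every safe $a$ with $H(a)<\infty$,*

$$\sup_{P\in\mathcal P}\mathcal E(\tilde q_a,P)\le(1+\eta_n)\{H(a)+1/n\}.\tag{8}$$

*For the SNLS weights the bound is $(1+\eta_n)(D_n+1/n)$. Moreover,*

$$M_n\le R_n\le(1+\eta_n)(M_n+1/n).\tag{9}$$

The proof rests on two lemmas. The first controls the normalizing constant.

**Lemma 2.** *Almost surely,*

$$\log Z\le-\log a_N+\frac{1+\eta_n}{N}+\eta_n\log\frac{\alpha^2}{a_N^2}.$$

The second shows that the tail term costs no more than the slack in Jensen's inequality for $E\log V$. Let $\psi(v)=v-1-\log v\ge0$.

**Lemma 3.** *If $n\ge2k$ and $P\in\mathcal P$ has $\sigma^2(P)=1$, then $E\psi(V)<\infty$ and*

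$$E\omega\le\tfrac12E\psi(V)+Cn^{-2}.$$

*Proof of Theorem 2.* By equivariance we may take $\sigma^2(P)=1$. A cyclic rotation of the observations preserves their law and $S$, and it rotates $z$ and the rows and columns of $A$. Together with Proposition 1 and $E\,\mathrm{RSS}_N\le N$, this gives

$$E[z_N^2/V]\le1,\qquad EV\le1+N^{-2},\qquad E\alpha^2\le E\|a\|^2+N^{-2}\le1+N^{-2}.$$

In particular, $E\log V\le N^{-2}-E\psi(V)$. By (7) and Lemma 3,

$$\mathcal E(\tilde q_a,P)\le\tfrac12E\log V+E\omega+E\log Z\le E\log Z+Cn^{-2}.$$

Jensen's inequality gives $E\log(\alpha^2/a_N^2)\le2H(a)+N^{-2}$, so (8) follows from Lemma 2.

Applying (8) to the minimizer in Theorem 1 gives the upper bound in (9). The lower bound holds because $\log(e\sigma^2)\le\sigma^2$ implies $\mathcal E\ge\mathcal E_1$. □

## 5 The Price of an Incorrect Model as $k\to\infty$

We first construct designs on which the SNLS bound $D_n$ is asymptotically exact. Slightly fewer than $k$ long rows determine most directions of $\beta$, and a small group of shorter rows determines the rest. Making the small group noisy barely changes $\sigma^2(P)$, but it spoils prediction at the long rows.

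**Theorem 3.** *For all $k\ge243$ and $n\ge2k$ there is a design $\mu_{k,n}$, a mixture of three centred spherical normal laws, for which*

$$\frac kn\Big(\frac{\log k}5-C\Big)\le M_n\le D_n\le\frac kn\Big(\frac{\log k}5+C\Big).$$

*The lower bound holds even if $P$ is restricted to laws with a linear regression function.*

Put $\theta=k^{-1/5}\le1/3$. Let $x_i=r_ig_i$, where $g_i$ is standard normal in $\mathbb R^k$ and $r_i>0$ is an independent label with the following law.

| Type | $r_i^2$ | Probability |
|---|---|---|
| 1 | $1/\theta$ | $(1-\theta)k/n$ |
| 2 | $1$ | $3\theta k/n$ |
| 3 | $\theta^2k/n$ | $1-(1+2\theta)k/n$ |

Let $m_1$ and $m_2$ count the training rows of types 1 and 2, and put $j=k-m_1$. Define the event

$$\Omega=\{\theta k/2\le j\le3\theta k/2,\quad 5\theta k/2\le m_2\le7\theta k/2\}.$$

Chebyshev's inequality gives $\mathrm{pr}(\Omega^c)\le8/(\theta^2k)=8\theta^3$.

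**Lemma 4.** *For this design, $E\operatorname{tr}J_n^{-1}\le20$.*

*Proof of Theorem 3.* Condition on $r_N$ and apply Jensen's inequality and Lemma 4. This gives

$$D_n\le E\log(1+20r_N^2)\le\frac kn\{\log(1+20/\theta)+60\theta+20\theta^2\}\le\frac kn\{\log(1/\theta)+C\}.$$

For the lower bound, use Lemma 1 with $K=\operatorname{diag}(s_i^2)$, where $s_i^2=1/\theta$ for type 2 and $s_i^2=1$ otherwise. Then $t(K)\le1+3k/n$. By the Gauss–Markov theorem,

$$v_K=s_N^2+x_NW^{-1}x_N^{\mathrm T}\ge1,\qquad W=\sum_{i\le n}s_i^{-2}x_i^{\mathrm T}x_i .$$

Condition on labels for which $\Omega$ holds and row $N$ has type 1. The training rows of type 1 have a null space of dimension $j$. Let $u$ be the unit vector along the projection of $g_N^{\mathrm T}$ onto it. By the Cauchy–Schwarz inequality,

$$v_K\ge\frac{(x_Nu)^2}{u^{\mathrm T}Wu}.$$

The numerator is distributed as $\chi^2_j/\theta$, and $E\log\chi^2_j\ge\log(j-2)\ge\log(\theta k/4)$. Rows of type 1 contribute nothing to the denominator. The other training rows are independent of $u$, so the denominator has conditional mean at most $\theta m_2+\theta^2k\le9\theta^2k/2$. The conditional mean of $\log v_K$ is therefore at least $2\log(1/\theta)-\log18$.

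For all other labels we use $\log v_K\ge0$. Lemma 1 now yields

$$M_n\ge\frac{k}{2n}(1-\theta)(1-8\theta^3)\max\{2\log(1/\theta)-\log18,\,0\}-\frac{3k}{2n}\ge\frac kn\{\log(1/\theta)-C\}.$$

Since $\log(1/\theta)=(\log k)/5$, the theorem follows. □

Within the family $q^{(\lambda)}$, the SNLS exponent is thus the smallest that works for all designs.

**Corollary 1.** *Let $\lambda<2$. For all sufficiently large $k$ and all $n\ge2k$, the design $\mu_{k,n}$ has $\sup_{P\in\mathcal P}\mathcal E_1(q^{(\lambda)},P)=\infty$.*

*Proof.* We have

$$\mathcal E_1(q^{(\lambda)},P)=\lambda D_n/2+\tfrac12\{E[(1+c_N)^{-\lambda}e_N^2]-\sigma^2(P)\}.$$

Multiplying the responses by $\kappa$ multiplies the term in braces by $\kappa^2$. The supremum is therefore either infinite or at most $\lambda D_n/2$. For large $k$, Theorem 3 excludes the second possibility. □

High dimension alone does not force the doubling.

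**Theorem 4.** *Let $\mu$ be uniform on the sphere of radius $\sqrt k$. Then $M_n/D_n\to1/2$ as $n\to\infty$, uniformly over $3\le k\le n/2$.*

**Lemma 5.** *In the setting of Theorem 4, $D_n\le-\log\{1-k/(n-1)\}$. Moreover, every $P\in\mathcal P$ satisfies*

$$E(Qy)_N^2\le(1-\rho)\,\sigma^2(P),\qquad\rho=\max\Big\{\frac k{n+k},\ \frac kN-\frac{\sqrt6}k\Big\}.$$

*Proof of Theorem 4.* Divide the SNLS weights by $\sqrt{1-\rho}$. By (5), Lemma 5 and Proposition 2,

$$D_n/2\le M_n\le D_n+\tfrac12\log(1-\rho).$$

It suffices to consider sequences along which $k/n$ converges. Along these, $\rho\sim k/n$: use the first term of the maximum if the limit is zero, and the second otherwise. By (3) and Lemma 5, $D_n\sim-\log(1-k/n)$. Hence $-\log(1-\rho)\sim D_n$. □

We can now state the main conclusion.

**Theorem 5.** *Let $\mu$ range over the designs on $\mathbb R^k$ that satisfy (2). As $k\to\infty$, uniformly in $n\ge2k$,*

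$$\sup_\mu\frac{M_n}{M_n^0}\to2,\qquad\sup_\mu\frac{R_n}{R_n^0}\to2,\qquad\inf_\mu\frac{M_n}{M_n^0}\to1,\qquad\inf_\mu\frac{R_n}{R_n^0}\to1 .$$

*The predictor (7) with SNLS weights has worst-case excess risk at most $(2+o(1))R_n^0$ for every such design, and at most $(1+o(1))R_n$ for $\mu_{k,n}$.*

*Proof.* The ratio $M_n/M_n^0=2M_n/D_n$ lies in $[1,2]$. Theorems 3 and 4 show that both endpoints are approached.

By (3), $M_n\ge D_n/2\ge k/(2N)$, so terms of order $1/n$ are uniformly negligible. Proposition 2 and Theorem 2 then give $R_n^0\sim M_n^0$ and $R_n\sim M_n$, uniformly in $\mu$. They also bound the risk of (7) with SNLS weights by $(1+o(1))D_n$, which proves the last sentence. □

## 6 Discussion

The doubled log-determinant of SNLS has a decision-theoretic meaning. The expected Bayesian increment $D_n/2$ is the minimax risk when the model is correct. The expected SNLS increment $D_n$ is the smallest multiple of it that can be guaranteed, over all dimensions and designs, when the model may be wrong. Heteroskedasticity alone forces this factor, and allowing a nonlinear mean, heavy tails or an unknown scale does not increase it asymptotically.

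The results concern the expected loss of a single prediction. They do not address the consistency of subset selection, and they do not say that the doubling is needed for accumulated loss. Indeed, if $|J_k|>0$, the Bayesian losses for $t=k+1,\dots,n$ sum to

$$\tfrac12\{(n-k)\log2\pi+\mathrm{RSS}_n+\log(|J_n|/|J_k|)\}$$

for every data sequence. Theorem 3 shows that no predictor can meet the corresponding bound at every individual step for all designs.

The extremal designs depend on $k$ and $n$, and our lower bound on the ratio, $2-O(1/\log k)$, approaches two slowly. We have not determined the largest ratio for fixed $k$, which Theorem 1 reduces to a variational problem when the variance is fixed. Nor have we treated an unknown variance when $k<n<2k$.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Draw $\beta\sim\mathcal N(0,\tau^2I)$ and independent standard normal $\xi_1,\dots,\xi_m$. Given these, let $P$ be the law under which

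$$y_i=x_i\beta+\sum_l\xi_lf_l(x_i)+s(x_i)\varepsilon_i$$

with standard normal $\varepsilon_i$. These laws belong to $\mathcal P$. Their conditional densities have a common bound, which justifies the use of Fubini's theorem. The prior mean of $\sigma^2(P)$ is at most $t(K)$.

Averaged over the prior, $y$ given $X$ is $\mathcal N(0,K+\tau^2XX^{\mathrm T})$. The conditional variance of $y_N$ given $y_{1:n}$ and $X$ is

$$v_\tau=\min_{a_N=1}\{a^{\mathrm T}Ka+\tau^2\|X^{\mathrm T}a\|^2\}.$$

By Gibbs' inequality, every predictor has average loss at least $\frac12E\log(2\pi e\,v_\tau)$. Its average excess risk is therefore at least $\frac12E\log v_\tau+\frac12-\frac12t(K)$. Since $K\ge(\inf s)^2I$, the minimizers stay bounded as $\tau\to\infty$, and $(\inf s)^2\le v_\tau\uparrow v_K$. Monotone convergence gives the bound.

With labels, let $P$ be the marginal law of $(x_i,y_i)$, and condition on the labels as well as on $X$. The two restrictions on the supremum are read off from the prior. □

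*Proof of Lemma 2.* Put $\nu=Na_N^2/\alpha^2\in(0,N]$ and $u=z_N/a_N$, which is a translate of $y_N$. Write $S=\alpha^2u^2+2\gamma u+S_0$, where $S_0>0$, and let $w=\alpha u/\sqrt S$. Then $z_N^2/V=\nu w^2$, and

$$a_NZ=\sqrt{\frac\nu{2\pi}}\int e^{-\nu w^2/2-\omega}\,\frac{\alpha\,du}{\sqrt S}.\tag{10}$$

We have $S(1-w^2)=2\gamma u+S_0$ and $dw/du=\alpha(\gamma u+S_0)S^{-3/2}$. Hence $\{|w|<1\}$ is an interval in $u$, which $w$ maps increasingly onto $(-1,1)$. Also, $(\gamma u+S_0)^2=S\{\gamma^2w^2/\alpha^2+S_0(1-w^2)\}$. On this interval, therefore,

$$\frac{\alpha\,du}{\sqrt S}=\frac{S\,dw}{\gamma u+S_0}=\Big(1+\frac{\gamma w}{\sqrt{\gamma^2w^2+\alpha^2S_0(1-w^2)}}\Big)\frac{dw}{1-w^2}.$$

On $\{w^2\le1/2\}$, bound $e^{-\omega}$ by one. The second term in parentheses is odd in $w$ and integrates to zero. Since $(1-w^2)^{-1}\le\min(2,\,1+w^2+2w^4)$ there, this set contributes at most $\min(2,\,1+\nu^{-1}+6\nu^{-2})$ to (10).

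Elsewhere, $e^{-\nu w^2/2}\le e^{-\nu/4}$. Substitute $\alpha u+\gamma/\alpha=\sqrt{S_{\min}}\sinh t$. Then $\alpha\,du/\sqrt S=dt$ and $L=2\log\cosh t\ge2|t|-2$, so

$$\int e^{-\omega}\,dt=\int\min(1,b^2/L^2)\,dt\le2b+2\le b\sqrt{2\pi}.$$

Altogether,

$$a_NZ\le\min(2,\,1+\nu^{-1}+6\nu^{-2})+b\sqrt\nu\,e^{-\nu/4}.$$

If $\nu\le\sqrt N$, then $\log(N/\nu)\ge\frac12\log N$, and so $\log(a_NZ)\le\log(2+b)\le\eta_n\log(N/\nu)$.

If $\nu>\sqrt N$, then $b\le600\log\nu$, and so $\log(a_NZ)\le(1+CN^{-1/2})/\nu$. The inequality $t\le1+t\log t$, applied to $t=N/\nu\le\sqrt N$, gives $1/\nu\le1/N+N^{-1/2}\log(N/\nu)$.

Since $N/\nu=\alpha^2/a_N^2$, the lemma follows in both cases. □

*Proof of Lemma 3.* We have $V\ge N^{-3}\mathrm{RSS}_n\ge N^{-3}(h^{\mathrm T}y_{1:n})^2$, where $h=h(X)$ is a unit vector orthogonal to the columns of the training design. Given $X$, the variable $h^{\mathrm T}y_{1:n}$ has a density bounded uniformly in $X$. Hence $E\log V>-\infty$. As $EV<\infty$, it follows that $E\psi(V)<\infty$.

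The main step is a sample compression argument in the style of Floyd & Warmuth (1995). It shows that a nearly perfect fit to the training data has a substantial chance of persisting for one more observation.

Let $B$ index $k$ training rows with the largest absolute determinant, and let $\beta_B$ interpolate their responses. By Cramer's rule, each other training row is $x_i=\sum_{l\in B}\gamma_lx_l$ with $|\gamma_l|\le1$. In terms of the training residuals $\hat\varepsilon$, we have $y_i-x_i\beta_B=\hat\varepsilon_i-\sum_{l\in B}\gamma_l\hat\varepsilon_l$. Therefore

$$\Delta:=\max_{i\le n}(y_i-x_i\beta_B)^2\le(k+1)\mathrm{RSS}_n .$$

Let $\Lambda$ be the event $(y_N-x_N\beta_B)^2\le\Delta$, and let $p$ be its conditional probability given the $n$ training pairs. On $\Lambda$,

$$\mathrm{RSS}_N\le N\Delta\le N^2\mathrm{RSS}_n.\tag{11}$$

For a fixed index set in place of $B$, and given its observations, $p$ is the maximum of $n-k$ independent uniform variables. A union bound gives $\mathrm{pr}\{p\le t\}\le2^nt^{n-k}\le2^nt^{n/2}$ for $t\le1$. Integrating this bound yields

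$$E\log^+\frac1{16p}\le\frac{2^{1-n}}n.\tag{12}$$

Put $U=\log(N^3/\mathrm{RSS}_n)$, which depends only on the training pairs. Then $L\le U+\log V$, so

$$\omega\le2\log^+(2U/b)+2\log^+(2\log V/b).\tag{13}$$

The second term vanishes unless $\log V>b/2$, in which case it is at most $4\log V/b\le4\psi(V)/b$.

For the first term, let $F=\operatorname{tr}(A^{\mathrm T}A)+N^{-2}$. Each row of $A$ has expected squared norm at most one, so $EF\le N+1$. Since $Ay=AQy$, we have $S\le F\,\mathrm{RSS}_N$. On $\Lambda$, (11) then gives $V\le FN^4e^{-U}$. Using $\log F\le4\log N+FN^{-4}-1$, we obtain, on $\Lambda\cap\{U>b/2\}$,

$$\psi(V)+FN^{-4}\ge U-8\log N\ge U/2 .$$

The left-hand side is always nonnegative, so

$$E[pU\mathbf 1\{U>b/2\}]\le2E\psi(V)+CN^{-3}.$$

When $U>b/2$, we also have

$$\log\frac{2U}b\le\frac{32pU}b+\log^+\frac1{16p}.$$

Combining these bounds with (12) and (13) gives $E\omega\le(132/b)E\psi(V)+Cn^{-2}$. Finally, $132/b\le1/2$. □

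*Proof of Lemma 4.* Condition on the labels. We use the inverse Wishart mean: if $G$ is an $l\times l'$ standard normal matrix and $l>l'+1$, then $E\operatorname{tr}(G^{\mathrm T}G)^{-1}=l'/(l-l'-1)$.

Since $r_i^2\ge\theta^2k/n$, the conditional mean of $\operatorname{tr}J_n^{-1}$ is always at most $\theta^{-2}n/(n-k-1)\le3\theta^{-2}$. Thus $\Omega^c$ contributes at most $24\theta\le8$.

On $\Omega$ we use the Gauss–Markov theorem. Under (1) with $\sigma=1$, the trace is at most the mean squared error of any linear unbiased estimator of $\beta$. Write the training data of types 1 and 2 as

$$y^{(1)}=\theta^{-1/2}G_1\beta+\varepsilon^{(1)},\qquad y^{(2)}=G_2\beta+\varepsilon^{(2)}.$$

Let the $j$ columns of $T$ be an orthonormal basis of the null space of $G_1$. With $^+$ denoting the pseudoinverse, set

$$\beta'=\theta^{1/2}G_1^+y^{(1)},\qquad\tilde\beta=\beta'+T(G_2T)^+(y^{(2)}-G_2\beta').$$

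Put $\zeta=\theta^{1/2}G_1^+\varepsilon^{(1)}$. Then $T^{\mathrm T}\zeta=0$ and

$$\tilde\beta-\beta=\zeta+T(G_2T)^+(\varepsilon^{(2)}-G_2\zeta).$$

Given $G_1$ and $\varepsilon^{(1)}$, the matrix $G_2T$ is standard normal and independent of $G_2\zeta\sim\mathcal N(0,\|\zeta\|^2I)$. Since $\theta k\ge81$, on $\Omega$ we obtain

$$E\|\zeta\|^2=\frac{\theta m_1}{j-1}\le3,\qquad E\|\tilde\beta-\beta\|^2=E\|\zeta\|^2+\frac{j\,(1+E\|\zeta\|^2)}{m_2-j-1}\le11 .$$

The two contributions sum to less than 20. □

*Proof of Lemma 5.* Multiplying the rows by independent $(\chi^2_k/k)^{1/2}$ factors makes them standard normal, and the resulting Wishart matrix has conditional mean $J_n$. The trace of the inverse is convex, so $Ec_N=E\operatorname{tr}J_n^{-1}\le k/(n-k-1)$. Jensen's inequality gives the bound on $D_n$.

Now scale $P$ so that $\sigma^2(P)=1$. Let $\varepsilon=y-X\beta$ for the optimal $\beta$, so that $E[x_1\varepsilon_1]=0$. With $\Pi=I-Q$, exchangeability gives

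$$E(Qy)_N^2=1-N^{-1}E[\varepsilon^{\mathrm T}\Pi\varepsilon].$$

We bound the last expectation from below in two ways.

First, $\varepsilon^{\mathrm T}\Pi\varepsilon\ge2u^{\mathrm T}X^{\mathrm T}\varepsilon-\|Xu\|^2$ for every $u$. Since $\|x_i\|^2=k$ and $E[x_i^{\mathrm T}x_i]=I$, we have $E\|X^{\mathrm T}\varepsilon\|^2=Nk$ and $E\|XX^{\mathrm T}\varepsilon\|^2=Nk(n+k)$. Taking $u=X^{\mathrm T}\varepsilon/(n+k)$ gives $E[\varepsilon^{\mathrm T}\Pi\varepsilon]\ge Nk/(n+k)$.

Second, rotation invariance gives $E[\Pi_{11}\mid x_1]=k/N$. Put $f(x_1)=E[\varepsilon_1\mid x_1]$ and $\kappa(x_1,x_2)=E[\Pi_{12}\mid x_1,x_2]$. Then

$$E[\varepsilon^{\mathrm T}\Pi\varepsilon]=k+Nn\,E[\kappa(x_1,x_2)f(x_1)f(x_2)].$$

The kernel $\kappa$ is an odd function of $x_1x_2^{\mathrm T}$. It satisfies $E\kappa^2\le k/(Nn)$, because $\sum_{i,l}\Pi_{il}^2=k$.

By the Funk–Hecke theorem, a square integrable kernel depending only on the inner product acts as a scalar $\lambda_l$ on the spherical harmonics of degree $l$. Here $\lambda_l=0$ for even $l$. For $l\ge3$, the harmonics of degree $l$ have dimension at least $k(k-1)(k+4)/6\ge k^3/6$. Since $E\kappa^2$ is the sum of the squared eigenvalues, $\lambda_l^2\le6/(Nnk^2)$ for these $l$.

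Finally, $Ef^2\le1$ and $f$ is orthogonal to the harmonics of degree one. Hence $E[\varepsilon^{\mathrm T}\Pi\varepsilon]\ge k-N\sqrt6/k$. □

## References

Bibas, K., Fogel, Y. & Feder, M. (2019). A new look at an old problem: a universal learning approach to linear regression. In *Proc. IEEE International Symposium on Information Theory*. arXiv:1905.04708.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

Feder, M. & Polyanskiy, Y. (2021). Sequential prediction under log-loss and misspecification. In *Proc. 34th Conference on Learning Theory*. arXiv:2102.00050.

Floyd, S. & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* **21**, 269–304.

Forster, J. & Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64**, 76–102.

Grünwald, P. D. & Kotłowski, W. (2011). Bounds on individual risk for log-loss predictors. In *Proc. 24th Conference on Learning Theory*.

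Määttä, J., Schmidt, D. F. & Roos, T. (2016). Subset selection in linear regression using sequentially normalized least squares: asymptotic theory. *Scand. J. Statist.* **43**, 382–395.

Mourtada, J. & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* **23**. arXiv:1912.10784.

Rissanen, J., Roos, T. & Myllymäki, P. (2010). Model selection by sequentially normalized least squares. *J. Multivariate Anal.* **101**, 839–849.

Vituri, S. & Feder, M. (2026). Misspecified universal learning. arXiv:2605.10282.

Wei, C. Z. (1992). On predictive least squares principles. *Ann. Statist.* **20**, 1–42.
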